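# Optimal Loss Bounds for General Prediction Problems without Compatibility

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Predtron theorem of Jain, Natarajan and Tewari extends the perceptron bound to arbitrary loss functions. It requires a linear predictor that gives all correct predictions exactly the same score and separates them from the rest. We remove this requirement and determine the cost of doing so. Suppose there are $k$ predictions, scores lie in $\mathbb R^d$, and inputs have norm at most $R$. If the scores of a unit norm predictor stay at distance $\rho$ from all scores that decode incorrectly, a randomized algorithm has total loss $O(\min\{d,\log k\}R^2/\rho^2)$, for any loss with values in $[0,1]$. On arbitrary data its loss is at most $1+\epsilon$ times the margin loss of the best predictor, plus $1/\epsilon$ times the same quantity. The additive term does not depend on the number of rounds or the input dimension, and it is optimal up to an absolute constant. For deterministic algorithms on separable data, the optimal dependence on $k$ is $k\log k$.

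## 1 Introduction

In binary and multiclass classification, each label has one correct prediction, and a margin is the lead of that prediction over the others. In ranking and related problems, a label may have many correct predictions. A predictor is then perfect as soon as it selects one of them, and the one it selects may vary with the input.

Jain, Natarajan and Tewari [1] gave a common framework for these problems. Their main theorem bounds the total loss of the Predtron algorithm by $4R^2C_{\mathbf L}^2/(c_{\mathbf L}\gamma^2)$. Here $\gamma$ is the margin, and $C_{\mathbf L},c_{\mathbf L}$ are the largest and smallest non-zero losses. A variant achieves $4R^2C_{\mathbf L}/\gamma^2$ [1, Theorem 14]. Both results assume *compatibility*: all correct predictions must tie for the top score. This makes the set of separators convex, but it excludes many predictors that are always right by a wide margin.

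This paper makes four contributions. First, we prove a loss bound that needs neither compatibility nor separability (Theorem 1). It covers every loss and every representation of predictions, including data on which bounds based on convex surrogates grow linearly (Section 3). Second, if the *best* of at most $s$ correct predictions leads the incorrect ones by $\gamma$, we obtain the bound $4(1+\sqrt{\ln s})^2R^2C_{\mathbf L}/\gamma^2$ (Theorem 2). The two bounds of [1] follow from the case $s=1$ of that theorem. Third, we apply the main result to ranking (Section 4). Fourth, we show that both theorems are optimal up to absolute constants, and that deterministic algorithms lose a factor of order $k$ (Section 5).

These results concern achievable loss. Our algorithms are explicit, but we do not claim polynomial running time in general, and the constant in Theorem 1 is large.

**Related Work.** Since [1], bounds independent of the horizon have been obtained for ranking [2], multiclass classification [3] and structured prediction [4, 5]. They measure the comparator by a convex surrogate. Learning with several correct answers is characterized by combinatorial dimensions in [6], which also separates deterministic from randomized learners. Regret against a margin loss is studied for binary classification in [7, 8], with additional logarithmic factors or a dependence on the input dimension. For the 0-1 loss with one correct answer, logarithms of the horizon were removed in [9, 10, 11], and [10] gives the optimal small-loss rate for binary classes. We know of no earlier optimal bound for general losses under the margins used here.

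Several ingredients are borrowed. Gaussian perturbation of the comparator comes from PAC-Bayesian margin analysis [12], where it costs a logarithm of the sample size. Distance to the decision boundary serves as a margin for structured prediction in [13]. Chaining over distributions of experts appears in [9], and learning the increments of a chain appears in [14, 15]. We use the Prod update [16], a joint potential as in [17], and a clipping step similar to that of [18]. The new steps are a decoder that rarely changes its output as the noise shrinks, and an account with negative stakes that charges the remaining errors to the learner's loss rather than to the horizon. Theorem 2 applies the splitting technique of [19, 20]. Theorem 6 uses single-conflict colouring [21]. A $k\log k$ lower bound for general classes under bandit feedback appears in [22].

## 2 Framework and Main Result

### 2.1 Labels, Predictions, and Cells

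We adopt the notation of [1]. Labels lie in $[\ell]$ and predictions in $[k]$, with $k\ge2$. The loss $\mathbf L:[k]\times[\ell]\to\mathbb R_+$ has maximum $C_{\mathbf L}>0$. Each label has a non-empty set $\Sigma_y=\{\sigma:\mathbf L(\sigma,y)=0\}$ of correct predictions. On round $\tau$ the learner sees $X_\tau\in\mathbb R^p$, predicts $\sigma_\tau$, and then sees $y_\tau$.

Predictions are represented by unit vectors $\operatorname{rep}(\sigma)\in\mathbb R^d$. The *cell* of $\sigma$ is
$$V_\sigma=\{t\in\mathbb R^d:\langle\operatorname{rep}(\sigma),t\rangle\ge\langle\operatorname{rep}(\sigma'),t\rangle\text{ for all }\sigma'\}.$$
Let $\operatorname{pred}(t)$ be the index of the first cell containing $t$. A matrix $W\in\mathbb R^{d\times p}$ predicts $\operatorname{pred}(WX)$. The cells are closed convex cones that cover $\mathbb R^d$, and the proof of our main inequality uses nothing else about them. Distances are Euclidean, and
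$$\kappa=\min\{d,\log_2k\}\ge1.$$

### 2.2 Margins

A score $t$ has *weak margin* $\gamma$ on $y$ if some $\sigma_y\in\Sigma_y$, called a *witness*, satisfies
$$\langle\operatorname{rep}(\sigma_y)-\operatorname{rep}(\sigma),t\rangle\ge\gamma\qquad\text{for all }\sigma\notin\Sigma_y.$$
The margin of [1], which we call *compatible*, requires in addition that all members of $\Sigma_y$ have equal scores.

Define the *margin loss*
$$\mathbf L_\rho(t,y)=\max\{\mathbf L(\sigma,y):\operatorname{dist}(t,V_\sigma)<\rho\}.$$
This is the worst loss that can result from moving $t$ by less than $\rho$. We say that $t$ has *geometric margin* $\rho$ on $y$ if $\mathbf L_\rho(t,y)=0$. A dataset has one of these margins if, for some $W^\star$ with $\|W^\star\|_F\le1$, every $W^\star X_\tau$ has that margin on $y_\tau$.

If $\sigma'$ outscores $\sigma$ by $\gamma$ at $t$, then every $t'\in V_\sigma$ satisfies
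$$\gamma\le\langle\operatorname{rep}(\sigma')-\operatorname{rep}(\sigma),t-t'\rangle\le2\|t-t'\|_2.\tag{1}$$
Hence
$$\text{compatible margin }\gamma\ \Longrightarrow\ \text{weak margin }\gamma\ \Longrightarrow\ \text{geometric margin }\gamma/2.$$

### 2.3 Algorithm

The algorithm works with noisy scores at several scales. Put
$$\nu_j^2=8^{-j-3}/\kappa,\qquad a_j=2^{-j-2},\qquad\theta_j=1-3a_j.$$
Given $t_0,t_1,\ldots\in\mathbb R^d$, the following *lazy decoder* returns a probability vector $\pi\in\mathbb R^k$ and predictions $\hat\sigma_1,\hat\sigma_2,\ldots$. Ties go to the smallest index.

* **If $\log_2k\le d$**, let $\pi$ be uniform. For $j\ge1$ and a standard Gaussian $G\in\mathbb R^d$, put
$$D_j(\sigma)=\mathbb E_G\operatorname{dist}\Big(t_j+\sqrt{\nu_1^2-\nu_j^2}\,G,\ V_\sigma\Big).$$
If $j\ge2$ and $D_j(\hat\sigma_{j-1})\le\theta_j$, set $\hat\sigma_j=\hat\sigma_{j-1}$. Otherwise let $\hat\sigma_j$ minimize $D_j$.
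* **If $d<\log_2k$**, let $\pi=e_{\operatorname{pred}(t_0)}$. For $j\ge1$, set $u_j=u_{j-1}$ if $j\ge2$ and $\|u_{j-1}-t_j\|_2\le\theta_j$, and set $u_j=t_j$ otherwise. Let $\hat\sigma_j=\operatorname{pred}(u_j)$.

Given $\epsilon\in(0,1]$, let $J$ be the least integer with $16^{-J}\le\epsilon/30$. Set $\eta_0=1/2$, and $\eta_j=16^{j-J}/2$ for $1\le j\le J$. Let $P$ be the law of matrices $\omega=(W_0,\ldots,W_J)$ in $\mathbb R^{d\times p}$ with independent entries, those of $W_j$ being $N(0,\nu_j^2)$.

On round $\tau$, let $x_\tau=X_\tau/\|X_\tau\|_2$, or any unit vector if $X_\tau=0$. Running the decoder on $t_j=W_jx_\tau$ gives $\pi_\tau$ and $\hat\sigma_{\tau,j}$ as functions of $\omega$. They define *stakes* in $\mathbb R^k$:
$$v_{\tau,0}=-\pi_\tau,\qquad v_{\tau,1}=e_{\hat\sigma_{\tau,1}},\qquad v_{\tau,j}=e_{\hat\sigma_{\tau,j}}-e_{\hat\sigma_{\tau,j-1}}\quad(j\ge2).$$
Each scale $j$ has an account whose wealth $M_{\tau,j}$ is a function of $\omega$.

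> **Algorithm 1** Predtron.Chain
>
> Set $M_{1,j}\equiv2^{-j-1}$ for $0\le j\le J$. For $\tau=1,2,\ldots$:
>
> 1. Receive $X_\tau$ and form $z_\tau=\sum_{j=0}^J\eta_j\,\mathbb E_P[M_{\tau,j}\,v_{\tau,j}]$.
> 2. Draw $\sigma_\tau$ from the distribution $q_\tau$ proportional to the positive part $z_\tau^+$ (uniform if $z_\tau^+=0$).
> 3. Receive $y_\tau$. Put $h_\tau=\mathbf L(\cdot,y_\tau)/C_{\mathbf L}$ and $\lambda_\tau=\langle q_\tau,h_\tau\rangle$.
> 4. Put $g_\tau(\sigma)=h_\tau(\sigma)\mathbb 1[z_\tau(\sigma)>0]$ and $r_\tau=\lambda_\tau\mathbf 1-g_\tau$.
> 5. Update $M_{\tau+1,j}=M_{\tau,j}\,(1+\eta_j\langle v_{\tau,j},r_\tau\rangle)$ for every $j$.

**Theorem 1.** *There is an absolute constant $c\le5\cdot10^5$ such that, for every dataset with $\|X_\tau\|_2\le R$, every $W^\star$ with $\|W^\star\|_F\le1$ and every $\rho>0$, Algorithm 1 satisfies*
$$\sum_{\tau=1}^n\mathbb E\,\mathbf L(\sigma_\tau,y_\tau)\le(1+\epsilon)\sum_{\tau=1}^n\mathbf L_\rho(W^\star X_\tau,y_\tau)+\frac{c\,C_{\mathbf L}\,\kappa R^2}{\epsilon\rho^2}.\tag{2}$$
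*In particular, with $\epsilon=1$ its expected loss is at most $cC_{\mathbf L}\kappa R^2/\rho^2$ under geometric margin $\rho$, and at most $4cC_{\mathbf L}\kappa R^2/\gamma^2$ under weak margin $\gamma$.*

The algorithm does not need to know $n$, $R$ or $\rho$. Since $q_\tau$ is a deterministic function of the observed data, the bound also applies to an adversary who sees $q_\tau$ before choosing $y_\tau$.

Appendix B treats two variants. The first, Predtron.Split, has small constants when there are few possible witnesses.

**Theorem 2.** *For each label $y$, fix a non-empty list $\Gamma_y\subseteq\Sigma_y$ with $|\Gamma_y|\le s$. Suppose $\|X_\tau\|_2\le R$ and the dataset has weak margin $\gamma$, with a witness in $\Gamma_{y_\tau}$ on every round. Then Algorithm 2 satisfies*
$$\sum_{\tau=1}^n\mathbb E\,\mathbf L(\sigma_\tau,y_\tau)\le\big(1+\sqrt{\ln s}\big)^2\,\frac{4R^2C_{\mathbf L}}{\gamma^2}.$$

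One may always take $\Gamma_y=\Sigma_y$. Under a compatible margin any singleton works, and Algorithm 2 is then an ordinary deterministic perceptron.

A single learner can therefore have both the old and the new guarantee. It runs this perceptron until it has made more than $4R^2/\gamma^2$ mistakes, and then starts Algorithm 1. On every dataset with compatible margin $\gamma$ its loss is at most $4R^2C_{\mathbf L}/\gamma^2$. On every other dataset it satisfies (2) with an additional $C_{\mathbf L}(4R^2/\gamma^2+1)$.

The second variant tunes $\epsilon$ as the data arrive.

**Corollary 3.** *Given $R$ and $\rho$, there is an algorithm whose expected loss on every dataset with $\|X_\tau\|_2\le R$ is at most*
$$L^\star+O\left(\frac R\rho\sqrt{C_{\mathbf L}\kappa L^\star}+\frac{C_{\mathbf L}\kappa R^2}{\rho^2}\right),\qquad L^\star=\min_{\|W\|_F\le1}\sum_{\tau=1}^n\mathbf L_\rho(WX_\tau,y_\tau).$$

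## 3 Relationship to Existing Results

**Convex Surrogates.** Let $\operatorname{rep}(\sigma)=e_\sigma\in\mathbb R^3$. Take two labels with $\Sigma_+=\{1,2\}$ and $\Sigma_-=\{3\}$, and let each error cost one. Cycle through the inputs $(x,1)$ for $x\in\{-1,0,1\}$, with label $-$ exactly when $x=0$. The scores $(2x,-2x,1)/3$ come from a unit norm matrix and have weak margin $1/3$. Theorems 1 and 2 therefore give constant loss.

Now let $\phi$ be any convex surrogate that dominates the expected loss of some decoder, so that $\phi\ge0$ and $\phi(t,+)+\phi(t,-)\ge1$. The scores $t^{(x)}$ of any linear predictor satisfy $2t^{(0)}=t^{(-1)}+t^{(1)}$. Thus
$$\phi(t^{(-1)},+)+\phi(t^{(1)},+)+\phi(t^{(0)},-)\ge2\phi(t^{(0)},+)+\phi(t^{(0)},-)\ge1.$$
Every bound that includes the comparator's cumulative $\phi$-loss is therefore linear in $n$ on this dataset.

**Binary and Multiclass Classification.** For binary classification, $\kappa=1$ and $\mathbf L_\rho(t,y)=\mathbb 1[yt<\rho]$. Corollary 3 is then the margin analogue of the rate in [10]. Whenever correct predictions are unique, weak and compatible margins coincide, and Theorem 2 gives the familiar bound with no dependence on $k$.

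**Multilabel Classification.** Represent subsets of $m$ classes by $\{\pm1/\sqrt m\}^m$, so that $\kappa=m$. For the Hamming loss, a compatible margin $\gamma$ is a geometric margin $\rho=\gamma\sqrt m/2$. Hence $\kappa/\rho^2=4/\gamma^2$, and Theorem 1 itself recovers the rate $C_{\mathbf L}R^2/\gamma^2$.

**Generalization Bounds.** On $n$ i.i.d. examples, output the prediction rule of a uniformly chosen round. Taking expectations in (2) bounds its expected risk by
$$(1+\epsilon)\,\mathbb E\,\mathbf L_\rho(W^\star X,y)+\frac{cC_{\mathbf L}\kappa R^2}{\epsilon\rho^2n}.$$
The $\log n$ that comes from perturbing at a single scale, as in [12], is absent.

## 4 Subset and Multilabel Ranking

Suppose predictions are rankings of $m\ge2$ items, obtained by sorting a score $t\in\mathbb R^m$. A compatible margin for NDCG forces items of equal relevance to have identical scores. We need no such restriction. Let $\mathbf L^\Delta(t,y)$ be the largest loss of a ranking that places $i$ above $j$ whenever $t_i-t_j\ge\Delta$.

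In multilabel ranking, the comparator's scores are $t^\star_\tau=W^\star X_\tau$, with $\|W^\star\|_F\le1$ and $\|X_\tau\|_2\le R$. In subset ranking, inputs are matrices and $t_\tau^\star=X_\tau w^\star$, with $\|w^\star\|_2\le1$ and $\|X_\tau\|_{\rm op}\le R$.

**Corollary 4.** *Suppose $\mathbf L$ takes values in $[0,1]$ and depends only on the top $K\le m$ positions. In both settings, given $R$ and $\epsilon$, there is an algorithm such that for every comparator and every $\Delta>0$,*
$$\sum_{\tau=1}^n\mathbb E\,\mathbf L(\sigma_\tau,y_\tau)\le(1+\epsilon)\sum_{\tau=1}^n\mathbf L^\Delta(t_\tau^\star,y_\tau)+\frac{2c\min\{m,K\log_2m\}R^2}{\epsilon\Delta^2}.$$

## 5 Lower Bounds

The bounds in this section are worst-case statements over prediction problems, and particular losses may admit smaller bounds. We normalize $C_{\mathbf L}=1$. All inputs have norm $R$.

**Theorem 5.** *There is an absolute constant $c'>0$ with the following property. For all $k\ge2$, $d\ge1$ and $0<\rho\le R/4$, there is a problem with at most $k$ predictions and scores in $\mathbb R^d$ such that, for every randomized learner:*

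1. *some dataset with weak margin $2\rho$ forces expected loss at least $c'\kappa R^2/\rho^2$;*
2. *for each $\epsilon\in(0,1]$, some dataset and some unit norm $W^\star$ satisfy*
$$\sum_\tau\mathbb E\,\mathbf L(\sigma_\tau,y_\tau)\ge(1+\epsilon)\sum_\tau\mathbf L_\rho(W^\star X_\tau,y_\tau)+\frac{c'\kappa R^2}{\epsilon\rho^2}.$$

Thus (2) is optimal in $k$, $d$, $R/\rho$ and $\epsilon$ simultaneously. In the construction, half of the predictions are correct for each label. Taking $d=k=2s$ shows that Theorem 2 is also optimal up to a constant.

Randomization is essential. The most likely prediction under $q_\tau$ has probability at least $1/k$. Playing it gives deterministic loss $O(k\log k\cdot R^2/\gamma^2)$ under weak margin $\gamma$, and this cannot be improved for small margins.

**Theorem 6.** *Let $k\ge144^2$ and $R^2/\gamma^2\ge k\ln k$. There is a problem with at most $k$ predictions on which every deterministic learner suffers loss at least $k\ln k\cdot R^2/(144\gamma^2)$ on some dataset with weak margin $\gamma$.*

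## References

[1] P. Jain, N. Natarajan, and A. Tewari. Predtron: A family of online algorithms for general prediction problems. In *NIPS*, 2015.

[2] S. Chaudhuri and A. Tewari. Perceptron-like algorithms for online learning to rank. arXiv:1508.00842, 2015.

[3] D. van der Hoeven. Exploiting the surrogate gap in online multiclass classification. In *NeurIPS*, 2020.

[4] S. Sakaue, H. Bao, T. Tsuchiya, and T. Oki. Online structured prediction with Fenchel–Young losses and improved surrogate regret for online multiclass classification with logistic loss. In *COLT*, 2024.

[5] S. Sakaue, H. Bao, and Y. Cao. Non-stationary online structured prediction with surrogate losses. arXiv:2510.07086, 2025.

[6] V. Raman, U. Subedi, and A. Tewari. Online learning with set-valued feedback. In *COLT*, 2024.

[7] A. Rakhlin, K. Sridharan, and A. Tewari. Online learning via sequential complexities. *JMLR*, 2015.

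[8] O. Montasser, A. Shetty, and N. Zhivotovskiy. Beyond worst-case online classification: VC-based regret bounds for relaxed benchmarks. arXiv:2504.10598, 2025.

[9] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. In *STOC*, 2021.

[10] Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran. Optimal prediction using expert advice and randomized Littlestone dimension. In *COLT*, 2023.

[11] S. Ashkezari and S. Ben-David. Optimal multiclass online regret with arbitrary label spaces. arXiv:2610.32339, 2026.

[12] D. McAllester. Generalization bounds and consistency for structured labeling. In *Predicting Structured Data*. MIT Press, 2007.

[13] V. Cabannes, A. Rudi, and F. Bach. Fast rates in structured prediction. arXiv:2102.00760, 2021.

[14] P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. In *COLT*, 2015.

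[15] R. Livni and S. Singla. Adversarial online classification with a preview. arXiv:2608.29503, 2026.

[16] N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.

[17] W. Koolen and T. van Erven. Second-order quantile methods for experts and combinatorial games. In *COLT*, 2015.

[18] F. Orabona and D. Pál. Coin betting and parameter-free online learning. In *NIPS*, 2016.

[19] P. Auer and P. Long. Structural results about on-line learning models with and without queries. *Machine Learning*, 1999.

[20] A. Daniely and T. Helbertal. The price of bandit information in multiclass online classification. In *COLT*, 2013.

[21] Z. Dvořák, L. Esperet, R. Kang, and K. Ozeki. Single-conflict colouring. arXiv:1803.10962, 2018.

[22] P. Long. New bounds on the price of bandit feedback for mistake-bounded online multiclass learning. *Theoretical Computer Science*, 2020.

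[23] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

## A Proof of Theorem 1

We use two standard facts [23, Chapters 4 and 5].

* *Gaussian concentration.* If $F$ is 1-Lipschitz and $Z\sim N(t,\nu^2I)$, then $\Pr(|F(Z)-\mathbb EF(Z)|>a)\le2e^{-a^2/(2\nu^2)}$.
* *Change of measure.* If $\ln M$ is bounded, then $\mathbb E_Q\ln M\le\operatorname{KL}(Q\|P)+\ln\mathbb E_PM$.

The first lemma shows that the decoder rarely outputs a distant prediction and rarely changes its output. Both probabilities are bounded relative to the mean of $\pi$.

**Lemma 7.** *Fix $t\in\mathbb R^d$, run the lazy decoder on independent $t_j\sim N(t,\nu_j^2I)$, and let $\bar\pi=\mathbb E\pi$. For every $\sigma\in[k]$:*

*(a) if $j\ge1$ and $\operatorname{dist}(t,V_\sigma)\ge1$, then $\Pr(\hat\sigma_j=\sigma)\le32^{-j}\bar\pi(\sigma)$;*

*(b) if $j\ge2$, then $\Pr\big(\hat\sigma_j\ne\hat\sigma_{j-1}\text{ and }\sigma\in\{\hat\sigma_{j-1},\hat\sigma_j\}\big)\le32^{-j}\bar\pi(\sigma)$.*

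*Proof.* Let $I_j=\{j-1,j\}\setminus\{0\}$. The parameters satisfy
$$\theta_j=\theta_{j-1}+a_{j-1}+a_j,\qquad\theta_j+a_j<1,\qquad\frac{a_i^2}{\nu_i^2}=32\kappa2^i\ge32\kappa j\quad(i\in I_j).$$

*Case $\log_2k\le d$.* Put $D(\sigma)=\mathbb E\operatorname{dist}(t+\nu_1G,V_\sigma)$. Distance to a convex set is a convex function, so Jensen's inequality gives $D(\sigma)\ge\operatorname{dist}(t,V_\sigma)$.

For each $i\ge1$, the variable $D_i(\sigma)$ is a 1-Lipschitz function of $t_i$ with mean $D(\sigma)$. Let $B_i$ be the event that $|D_i(\sigma)-D(\sigma)|>a_i$ for some $\sigma$. Concentration and a union bound give
$$\Pr(B_i)\le2ke^{-16\kappa j}\qquad(i\in I_j).$$
In particular $\Pr(B_1)<1$. The cells cover $\mathbb R^d$, so $\min_\sigma D_1(\sigma)=0$ always. It follows that $\min_\sigma D(\sigma)\le a_1$.

Outside $B_j$ we have $D_j(\hat\sigma_j)\le\theta_j$. If the decoder keeps its prediction, this is its rule. Otherwise $D_j(\hat\sigma_j)=\min_\sigma D_j(\sigma)\le a_1+a_j\le\theta_j$. Hence, outside $B_j$,
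$$\operatorname{dist}(t,V_{\hat\sigma_j})\le D(\hat\sigma_j)\le\theta_j+a_j<1.$$
For $j\ge2$, outside $B_{j-1}\cup B_j$,
$$D_j(\hat\sigma_{j-1})\le D_{j-1}(\hat\sigma_{j-1})+a_{j-1}+a_j\le\theta_j,$$
so $\hat\sigma_j=\hat\sigma_{j-1}$. Both events in the lemma thus have probability at most $4ke^{-16\kappa j}$. This is at most $32^{-j}/k$, because $4k^232^j=2^{2+2\kappa+5j}\le2^{9\kappa j}$.

*Case $d<\log_2k$.* Let $B_i=\{\|t_i-t\|_2>a_i\}$. By construction $\|u_j-t_j\|_2\le\theta_j$ always. Outside $B_j$ this gives $\|u_j-t\|_2<1$. Outside $B_{j-1}\cup B_j$ it gives $\|u_{j-1}-t_j\|_2\le\theta_{j-1}+a_{j-1}+a_j=\theta_j$, and so $u_j=u_{j-1}$.

Each of $u_1,\ldots,u_j$ is one of $t_1,\ldots,t_j$. Therefore both events in the lemma lie in the union of the at most $2j$ events
$$B_i\cap\{\operatorname{pred}(t_{i'})=\sigma\},\qquad i\in I_j,\quad1\le i'\le j.$$
Fix such $i$ and $i'$. On $B_i$, the density of $t_i$ is at most $2^{d/2}e^{-a_i^2/(4\nu_i^2)}\le2^{d/2}e^{-8dj}$ times the density of $N(t,2\nu_i^2I)$. After replacing the law of $t_i$ by the latter, $t_{i'}$ is a spherical Gaussian with mean $t$ and variance in $[\nu_j^2,\nu_0^2]$, whether or not $i'=i$. Its density is at most $(\nu_0/\nu_j)^d=2^{3dj/2}$ times that of $t_0$. The union therefore has probability at most
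$$2j\cdot2^{d/2+3dj/2}e^{-8dj}\,\bar\pi(\sigma)\le2^{3dj-8dj}\,\bar\pi(\sigma)\le32^{-j}\bar\pi(\sigma).\qquad\square$$

Now fix the dataset, $W^\star$ and $\rho$. If $\rho>R$, then $W^\star X_\tau$ is at distance less than $\rho$ from every cell, since every cell contains the origin. In that case (2) is trivial. So assume $\rho\le R$ and put
$$A=\kappa R^2/\rho^2\ge1,\qquad U=(R/\rho)W^\star.$$
Let $Q$ be obtained from $P$ by shifting the mean of every $W_j$ to $U$. The quantities $z_\tau,g_\tau,r_\tau,\lambda_\tau$ are determined by the dataset and do not depend on $\omega$. The second lemma bounds the gain of each account under $Q$.

**Lemma 8.** *Let $G_j=\sum_\tau\mathbb E_Q\langle v_{\tau,j},r_\tau\rangle$ and $H_j=\sum_\tau\mathbb E_Q\langle v_{\tau,j},r_\tau\rangle^2$. For $0\le j\le J$,*
$$G_j\le\frac{300\cdot8^jA}{\eta_j}+\eta_jH_j.$$

*Proof.* From the definitions,
$$\langle v_{\tau,j},r_\tau\rangle=\begin{cases}\langle\pi_\tau,g_\tau\rangle-\lambda_\tau,&j=0,\\ \lambda_\tau-g_\tau(\hat\sigma_{\tau,1}),&j=1,\\ g_\tau(\hat\sigma_{\tau,j-1})-g_\tau(\hat\sigma_{\tau,j}),&j\ge2.\end{cases}\tag{3}$$
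These numbers lie in $[-1,1]$ and $\eta_j\le1/2$, so all wealths stay positive. On round $\tau$, the total $\sum_j\mathbb E_PM_{\tau,j}$ changes by
$$\langle z_\tau,r_\tau\rangle=\lambda_\tau\langle z_\tau,\mathbf 1\rangle-\langle z_\tau^+,h_\tau\rangle\le\lambda_\tau\|z_\tau^+\|_1-\langle z_\tau^+,h_\tau\rangle=0.$$
The total starts below one, so $\mathbb E_PM_{n+1,j}\le1$.

The function $M_{n+1,j}$ depends only on $W_0,\ldots,W_j$. Changing measure in these coordinates gives
$$\mathbb E_Q\ln M_{n+1,j}\le\sum_{i=0}^j\frac{\|U\|_F^2}{2\nu_i^2}\le256A\sum_{i=0}^j8^i\le293\cdot8^jA.$$
On the other hand, $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$, so
$$\mathbb E_Q\ln M_{n+1,j}\ge-(j+1)\ln2+\eta_jG_j-\eta_j^2H_j.$$
The lemma follows because $(j+1)\ln2\le8^jA$. $\square$

*Proof of Theorem 1.* Under $Q$, the vectors $W_jx_\tau$ are independent with laws $N(Ux_\tau,\nu_j^2I)$. So Lemma 7 applies on each round, with $t=Ux_\tau$ and $\bar\pi_\tau=\mathbb E_Q\pi_\tau$. Write
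$$\Lambda=\sum_\tau\lambda_\tau,\qquad\Lambda^\star=\frac1{C_{\mathbf L}}\sum_\tau\mathbf L_\rho(W^\star X_\tau,y_\tau),\qquad S=\sum_\tau\langle\bar\pi_\tau,g_\tau\rangle.$$

We first use account $0$ to bound $S$. Since $(a-b)^2\le a+b$ for $a,b\in[0,1]$, (3) gives $G_0=S-\Lambda$ and $H_0\le S+\Lambda$. Lemma 8 with $\eta_0=1/2$ yields
$$S\le3\Lambda+1200A.\tag{4}$$

Next, suppose $\operatorname{dist}(Ux_\tau,V_\sigma)<1$. As $V_\sigma$ is a cone,
$$\operatorname{dist}(W^\star X_\tau,V_\sigma)=\frac{\rho\|X_\tau\|_2}R\operatorname{dist}(Ux_\tau,V_\sigma)<\rho.$$
Thus $g_\tau(\sigma)\le h_\tau(\sigma)\le\mathbf L_\rho(W^\star X_\tau,y_\tau)/C_{\mathbf L}$. Lemma 7(a) handles all other $\sigma$, so
$$\sum_\tau\mathbb E_Q\,g_\tau(\hat\sigma_{\tau,j})\le\Lambda^\star+32^{-j}S\qquad(1\le j\le J).\tag{5}$$
By (3), (5), Lemma 7(b) and the same bound on squares,
$$H_1\le\Lambda+\Lambda^\star+S/32,\qquad H_j\le32^{-j}S\quad(j\ge2).$$

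Let $\delta=16^{-J}$, so that $\eta_j=16^j\delta/2$ for $j\ge1$ and $32^{-J}\le\delta/2$. The terms of (3) with $j\ge1$ telescope, and (5) gives
$$\sum_{j=1}^JG_j=\Lambda-\sum_\tau\mathbb E_Q\,g_\tau(\hat\sigma_{\tau,J})\ge\Lambda-\Lambda^\star-\frac{\delta S}2.$$
By Lemma 8,
$$\sum_{j=1}^JG_j\le8\delta(\Lambda+\Lambda^\star)+\Big(\frac{600A}\delta+\frac{\delta S}2\Big)\sum_{j=1}^J2^{-j}.$$
Combining these two inequalities with (4), we get
$$(1-11\delta)\Lambda\le(1+8\delta)\Lambda^\star+(600/\delta+1200\delta)A.$$
The choice of $J$ ensures $\epsilon/480<\delta\le\epsilon/30$. Hence $1-11\delta\ge19/30$ and $1200\delta\le2/\delta$. Therefore
$$\Lambda\le(1+30\delta)\Lambda^\star+\frac{30}{19}\cdot\frac{602A}\delta\le(1+\epsilon)\Lambda^\star+\frac{5\cdot10^5A}\epsilon.$$
Multiplying by $C_{\mathbf L}$ proves (2). The separable cases follow from Section 2.2. $\square$

## B Algorithm Variants

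### B.1 Few Witnesses

> **Algorithm 2** Predtron.Split
>
> Let $\beta=e^{-\sqrt{\ln s}}$. Start with a pool containing $W=\mathbf 0$ with weight one. For $\tau=1,2,\ldots$:
>
> 1. Receive $X_\tau$, draw $W$ from the pool in proportion to its weight, and predict $\operatorname{pred}(WX_\tau)$.
> 2. Receive $y_\tau$. Replace every $W$ whose prediction $\hat\sigma=\operatorname{pred}(WX_\tau)$ is incorrect by the matrices $W+(\operatorname{rep}(\sigma)-\operatorname{rep}(\hat\sigma))X_\tau^\top$, one for each $\sigma\in\Gamma_{y_\tau}$.
> 3. Give each new matrix $\beta/|\Gamma_{y_\tau}|$ times the weight of its parent.

*Proof of Theorem 2.* Follow the line of descent that chooses a witness at every split, and apply the usual perceptron argument to it. Each split increases $\langle W,W^\star\rangle$ by at least $\gamma$. It increases $\|W\|_F^2$ by at most $4R^2$, since $\langle\operatorname{rep}(\sigma)-\operatorname{rep}(\hat\sigma),WX_\tau\rangle\le0$. After $N$ splits we have $N\gamma\le2R\sqrt N$, so $N\le4R^2/\gamma^2$. This settles the case $s=1$.

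For $s>1$, let $p_\tau$ be the probability of an incorrect prediction on round $\tau$. That round multiplies the total weight by $1-(1-\beta)p_\tau$. The line of descent above retains weight at least $(\beta/s)^N$. Hence
$$(1-\beta)\sum_\tau p_\tau\le N\ln(s/\beta).$$
With $u=\sqrt{\ln s}$, we have $\ln(s/\beta)=u^2+u$ and $1/(1-\beta)\le1+1/u$. So $\sum_\tau p_\tau\le(1+u)^2N$, and each error costs at most $C_{\mathbf L}$. $\square$

### B.2 Choice of $\epsilon$

*Proof of Corollary 3.* We may assume $\rho\le R$. Use the notation of Appendix A, with $W^\star$ attaining $L^\star$. In phase $i=0,1,\ldots$, run a fresh copy of Algorithm 1 with $\epsilon=2^{-i}$. End the phase once the sum $\Lambda_i$ of its values $\lambda_\tau$ reaches $4^iA$. Then $\Lambda_i\le2\cdot4^iA$.

Let $\Lambda_i^\star$ be the part of $\Lambda^\star$ incurred in phase $i$. If $\Lambda_i^\star\le\Lambda_i$, Theorem 1 gives $\Lambda_i-\Lambda_i^\star\le(c+2)2^iA$. Otherwise this inequality is trivial. The last phase $I$ satisfies $I=0$ or $4^{I-1}A\le\Lambda$. Summing over phases,
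$$\Lambda-\Lambda^\star\le2(c+2)\big(A+2\sqrt{A\Lambda}\big).$$
Solving this quadratic inequality gives $\Lambda\le\Lambda^\star+O(\sqrt{A\Lambda^\star}+A)$. $\square$

## C Proofs for Results in Section 4

*Proof of Corollary 4.* Take as predictions the at most $m^K$ ordered lists $(i_1,\ldots,i_K)$ of distinct items. The cell of a list consists of the scores with $t_{i_1}\ge\dots\ge t_{i_K}$ and $t_{i_K}\ge t_i$ for every unlisted $i$. These are closed convex cones covering $\mathbb R^m$. So (2) holds with $\kappa\le\min\{m,K\log_2m\}$.

Let $\rho=\Delta/\sqrt2$, and suppose a cell contains a point $t'$ with $\|t-t'\|_2<\rho$. Then $t_i-t_j\ge\Delta$ implies $t'_i>t'_j$. Completing the list by sorting $t'$ gives a ranking allowed in the definition of $\mathbf L^\Delta$. Thus $\mathbf L_\rho\le\mathbf L^\Delta$, which proves the multilabel case.

For subset ranking, replace the matrices $W_j$ by vectors $w_j$, with law $N(0,\nu_j^2I)$ under $P$ and with mean $(R/\rho)w^\star$ under $Q$. Feed the decoder
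$$t_j=X_\tau w_j/R+\xi_j,\qquad\xi_j\sim N\big(0,\nu_j^2(I-X_\tau X_\tau^\top/R^2)\big),$$
with independent $\xi_j$, and average each stake over the $\xi_j$. Under $Q$ the $t_j$ are independent with laws $N(t_\tau^\star/\rho,\nu_j^2I)$, so Lemma 7 applies. The proof of Lemma 8 applies to the averaged stakes. Averaging preserves $G_j$ and, by Jensen's inequality, does not increase $H_j$. The rest of Appendix A is unchanged. $\square$

## D Proofs for Results in Section 5

*Proof of Theorem 5.* Take a maximal subset of $\{\pm1/\sqrt d\}^d$ with pairwise inner products at most $1/2$. By Hoeffding's inequality, each point has inner product above $1/2$ with at most an $e^{-d/8}$ fraction of the cube. The subset therefore has at least $e^{d/8}$ elements, and hence at least two.

Let $b=\max\{1,\lfloor\kappa/8\rfloor\}\ge\kappa/16$. Use $2^b\le k$ of these vectors to represent predictions $\sigma\in\{0,1\}^b$. Labels are pairs $(j,a)\in[b]\times\{0,1\}$, and $\mathbf L(\sigma,(j,a))=\mathbb 1[\sigma(j)\ne a]$.

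Let $N=\lfloor R^2/(16\rho^2)\rfloor\ge R^2/(32\rho^2)$. For each $i\in[N]$ and $j\in[b]$, present a block of $T$ rounds with input $Re_i$ and labels $(j,a)$, where the bits $a$ are independent and fair. Every learner has expected loss $T/2$ per block.

Let $\sigma^{(i)}$ consist of the majority bits of the $b$ blocks with input $Re_i$. Set $W^\star e_i=\operatorname{rep}(\sigma^{(i)})/\sqrt N$, so that $\|W^\star\|_F=1$. On input $Re_i$, the prediction $\sigma^{(i)}$ outscores all others by at least $R/(2\sqrt N)\ge2\rho$. By (1), the margin loss of $W^\star$ equals the loss of $\sigma^{(i)}$. In one block this is $(T-|Z|)/2$, where $Z$ is a sum of $T$ random signs.

For $T=1$, the dataset has weak margin $2\rho$ and the learner loses $Nb/2$ in expectation. This proves part 1, and also part 2 for $\epsilon>1/4$.

For $\epsilon\le1/4$, take $T=\lfloor1/(12\epsilon^2)\rfloor\ge1/(24\epsilon^2)$. Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{T/3}$. In each block, the learner's loss minus $1+\epsilon$ times the margin loss therefore has expectation at least
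$$\sqrt{T/12}-\frac{\epsilon T}2\ge\frac12\sqrt{T/12}\ge\frac1{34\epsilon}.$$
Sum over the $Nb\ge\kappa R^2/(512\rho^2)$ blocks, and fix an outcome of the bits that attains at least the average. $\square$

*Proof of Theorem 6.* Let $m=\lfloor\sqrt k\rfloor\ge144$ and $D=\lfloor m^2\ln m/4\rfloor$. Then $k\ln k/9\le D\le k\ln k/8$. Predictions and labels are pairs $(a,b)\in[m]^2$, and $\mathbf L(\sigma,y)=\mathbb 1[\sigma=y]$. Thus a label names the one forbidden prediction. Set $\operatorname{rep}(a,b)=(f_a+f'_b)/\sqrt2$, where the $2m$ vectors $f_a,f'_b$ are orthonormal.

The dataset has $N=\lfloor R^2/(8D\gamma^2)\rfloor\ge1$ blocks. Each block uses $2D$ fresh orthonormal directions $e_i,e'_j$, and presents each input $X_{ij}=R(e_i+e'_j)/\sqrt2$, $i,j\in[D]$, once. Its label $(a_{ij},b_{ij})$ is the learner's own prediction. The total loss is
$$ND^2\ge\frac{DR^2}{16\gamma^2}\ge\frac{k\ln k\cdot R^2}{144\gamma^2}.$$

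It remains to exhibit a separator. We claim that each block admits $\alpha,\beta\in[m]^D$ with $(\alpha_i,\beta_j)\ne(a_{ij},b_{ij})$ for all $i,j$.

Draw the $\alpha_i$ independently and uniformly. Fix $j$, and call $b$ *available* if $\alpha_i\ne a_{ij}$ for all of the $n_b$ indices $i$ with $b_{ij}=b$. This has probability $(1-1/m)^{n_b}$. Different values of $b$ involve disjoint sets of indices, so these events are independent. Since $\sum_bn_b=D$, convexity gives
$$\sum_b(1-1/m)^{n_b}\ge m(1-1/m)^{D/m}\ge me^{-2D/m^2}\ge\sqrt m.$$
The probability that no value is available for $j$ is thus at most $e^{-\sqrt m}$. The function $\frac14m^2\ln m\cdot e^{-\sqrt m}$ is below one at $m=144$ and decreases afterwards, so $De^{-\sqrt m}<1$. Some $\alpha$ therefore leaves an available value $\beta_j$ for every $j$, which proves the claim.

Put $\mu=(2DN)^{-1/2}$. In every block, set $W^\star e_i=\mu f_{\alpha_i}$ and $W^\star e'_j=\mu f'_{\beta_j}$. Then $\|W^\star\|_F=1$ and $W^\star X_{ij}=R\mu\operatorname{rep}(\alpha_i,\beta_j)$. Distinct representations have inner product at most $1/2$. So the correct prediction $(\alpha_i,\beta_j)$ outscores the forbidden one by at least $R\mu/2\ge\gamma$. $\square$
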